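\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\d{{\rm d}}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\M{{\mathbb M}}
\def\F{{\mathcal F}}
\def\cS{{\mathcal S}}
\def\cH{{\mathcal H}}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\cN{{\mathcal N}}
\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\allowdisplaybreaks

\title{\bf Extended MF-FBSDEs with superlinear backward coefficients under nonlinear domination-monotonicity conditions, and stochastic optimal controls of linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fully coupled mean-field forward-backward SDEs with random coefficients and an initial coupling. A Lipschitz part satisfies domination-monotonicity conditions in expectation, with no smallness of the interaction. Continuous monotone functions of the forward state are added to the generator and to the terminal condition. Suppose that the forward coefficients are coercive of order $p\ge2$, which is automatic for $p=2$, that the data are suitably integrable, and that the added terms grow at most like $|x|^{p-1}\kappa(|x|)$, with $\kappa$ nondecreasing and slowly varying. We prove existence and uniqueness when $\int^\infty \d r/(r\kappa(r))=\infty$. For $p=2$, uniqueness fails for some system whenever this integral converges. For every $p$, the exponent $p-1$ cannot be raised. Existence alone persists for every polynomial growth if the data are bounded, the interaction is through $\E X$ and $\E Y$, and the diffusion is sublinear in $z$. We apply the results to linear-convex control with bounded data, uniformly convex control costs and state costs of polynomial growth.
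\end{abstract}

\section{Introduction}
Fix $T>0$ and a $d$-dimensional Brownian motion $W$ on a complete probability space $(\Omega,\F,P)$. Let $\{\F_t\}$ be its augmented natural filtration, with $\F=\F_T$.

The maximum principle turns a stochastic control problem into a coupled forward-backward stochastic differential equation (FBSDE). On an arbitrary horizon, such equations were solved under monotonicity by Hu and Peng \cite{HP} and Peng and Wu \cite{PW}. The domination-monotonicity conditions of Yu \cite{Yu} allow the degeneracy that is typical of control problems. Tian and Yu \cite{TY} carried them over to mean-field equations (MF-FBSDEs), and Liu, Niu, Wang and Yu \cite{LNWY} made them nonlinear. Wu \cite[Theorem 3.3]{Wu} then proved unique solvability for a pair of MF-FBSDEs with two initial couplings, Lipschitz coefficients and small interaction.

Within the Lipschitz theory, interaction of arbitrary size is already understood. Reisinger, Stockinger and Zhang \cite[Corollary 2.4]{RSZ} use a general monotonicity condition in expectation; see also \cite{BHTY}. Recent work treats graphon interaction with common noise and nonlinear domination \cite{CS}, jumps \cite{FG}, and general filtrations \cite{Ke}. Continuous monotone coefficients appear in \cite{Hu,Me}. We know of no result that determines how fast the backward coefficients may grow under domination-monotonicity.

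In this article we consider, for $\theta=(X,Y,Z)$, the system
\begin{equation}\tag{$\pi$}
\begin{cases}
\d X_t=b[t,\theta_t]\,\d t+\sigma[t,\theta_t]\,\d W_t,\\
\d Y_t=\{f[t,\theta_t]-g(t,X_t)\}\,\d t+Z_t\,\d W_t,\\
X_0=\Psi(Y_0),\qquad Y_T=\Phi[X_T]+G(X_T).
\end{cases}
\end{equation}
Here $X,Y\in\R^n$ and $Z\in\R^{n\times d}$. Square brackets indicate Lipschitz dependence on a random variable, through both its value and its mean field. The maps $g,G$ are continuous and monotone in $x$. Several coupled systems are written in this form by stacking their components.

There are two reasons to add $g$ and $G$. First, the backward coefficients of a Hamiltonian system are gradients of state costs, and a Lipschitz condition excludes even a quartic cost. Second, a nonlinear adjoint function may grow sublinearly, like the logarithm in the example of \cite{Wu}, and this should leave room for faster growth in the backward equation. The obstacle is that $\<X,Y\>$ need no longer be integrable, so the usual duality identity can fail. We obtain three results.

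\begin{enumerate}
\item Under Assumptions 1 and 2 below (coercivity of order $p$, growth $|x|^{p-1}\kappa(|x|)$, integrable data), System $(\pi)$ is uniquely solvable if
\begin{equation}\label{crit}
\int_1^\infty\frac{\d r}{r\kappa(r)}=\infty
\end{equation}
(Theorem \ref{main}). Domination-monotonicity by itself gives $p=2$ and so permits the growth $|x|\log|x|$. Control costs that dominate $|u|^p$ permit $|x|^{p-1}\log|x|$. The theorem of \cite{Wu} follows from the case $g=G=0$ (Remark \ref{wu}).
\item For $p=2$, condition \eqref{crit} is exactly the condition for uniqueness throughout this class. Thus uniqueness can fail at the growth $|x|\log^{1+\eps}|x|$. For every $p$, it can fail at any power above $p-1$ (Theorem \ref{sharp}).
\item With bounded data, interaction through $(\E X,\E Y)$ and $\sigma$ sublinear in $z$, a solution exists for every polynomial growth (Theorem \ref{exist}).
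\end{enumerate}

\noindent\textbf{Problem (LC).} As an application, we minimize
\begin{equation}\label{cost}
J(\xi,u)=\ell_0(\xi)+\E\Big\{\varphi(X_T)+\int_0^T\big(\psi(t,X_t)+\ell(t,u_t)\big)\d t\Big\}
\end{equation}
over initial controls $\xi$ and square-integrable progressive controls $u$, subject to
\begin{equation}\label{state}
\begin{cases}
\d X=(AX+\bar A\,\E X+Bu+\bar B\,\E u+b^0)\,\d t+(\mathsf CX+Du+\sigma^0)\,\d W,\\
X_0=H\xi+x_0.
\end{cases}
\end{equation}
The choice $\xi=(\xi_1,\xi_2)$, $u=(u_1,u_2)$ gives the quadruple controls of \cite{Wu}. Section 4 treats this problem, and Section 5 treats input constraints. The linear-convex maximum principle itself is classical; see \cite{CK}.

Several ideas come from elsewhere. Choosing a good truncation level from a divergent integral is familiar from the theory of Jacobians \cite{IS}. The counterexamples are martingale versions of staircase laminates \cite{Fa}, and resemble the Lavrentiev phenomenon \cite{Zh}. The iteration for Theorem \ref{exist} follows the pattern of the abstract Mittag-Leffler theorem.

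\section{Notations}
For a process $V$, put $V^*=\sup_{t\le T}|V_t|$ and $|V|_T=(\int_0^T|V_t|^2\d t)^{1/2}$. The norm of $L^q(\Omega)$ is $\|\cdot\|_q$, and $q'=q/(q-1)$.
\begin{itemize}
\item $\cS^q$ is the space of continuous adapted processes with $V^*\in L^q$.
\item $\cH^q$ is the space of progressive processes with $|V|_T\in L^q$.
\item $\M^2=\cS^2\times\cS^2\times\cH^2$, and $N_q(Y,Z)=\|Y^*\|_q+\||Z|_T\|_q$.
\end{itemize}
A \emph{$p$-solution} of $(\pi)$ is a solution with $X\in\cS^p$ and $(Y,Z)\in\cS^q\times\cH^q$ for some $q>1$. A \emph{gauge} is a nondecreasing function $\kappa:[1,\infty)\to[1,\infty)$ with $\kappa(2r)/\kappa(r)\to1$. For every $\eps>0$, a gauge satisfies
\begin{equation}\label{potter}
\kappa(R)/\kappa(r)\le C_\eps(R/r)^\eps,\qquad R\ge r\ge1.
\end{equation}
A hat denotes the difference of the two objects being compared. The constant $C$ may change from line to line.

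\section{Well-posedness of extended MF-FBSDEs}
The proofs for this section are in the Appendix.

\subsection{Assumptions}
Let $\Gamma=(f,b,\sigma)$ be a function $\Gamma(t,\omega,v,\Theta)$ of a point $v=(x,y,z)$ and of an integrable random variable $\Theta=(X,Y,Z)$. Write $\Gamma[t,\Theta](\omega)=\Gamma(t,\omega,\Theta(\omega),\Theta)$. Define $\Phi[X]$ from $\Phi(\omega,x,X)$ in the same way. This covers dependence on expectations, and dependence on the joint law that is Lipschitz for the $1$-Wasserstein distance.

\medskip\noindent\textbf{Assumption 1.}
\begin{itemize}
\item[(i)] $\Gamma$ is progressive, $\Phi$ is $\F_T$-measurable, $\Gamma[\cdot,0]\in\cH^2$ and $\Phi[0]\in L^2$. Moreover,
\[
|\Gamma(t,v,\Theta)-\Gamma(t,v',\Theta')|\le L(|v-v'|+\E|\Theta-\Theta'|),
\]
and likewise for $\Phi$.
\item[(ii)] (Domination-monotonicity.) For a.e.\ $t$ and all $\Theta,\Theta'\in L^2(\F_t)$,
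\begin{gather*}
\cD_t(\Theta,\Theta'):=-\E\<\Gamma[t,\Theta]-\Gamma[t,\Theta'],\Theta-\Theta'\>\ge0,\\
\E(|\hat b|^2+|\hat\sigma|^2)\le L\big(\E|\hat X|^2+\cD_t(\Theta,\Theta')\big).
\end{gather*}
Also, $\E\<\hat\Phi,\hat X\>\ge0$ for $X,X'\in L^2(\F_T)$. The map $\Psi$ is deterministic, and $|\hat\Psi|^2\le-L\<\hat\Psi,\hat y\>$ for $y,y'\in\R^n$.
\item[(iii)] $g$ is progressive and $G$ is $\F_T$-measurable. Both are continuous and monotone in $x$, and vanish at $x=0$. For every $r$, $|g(t,x)|+|G(x)|$ is bounded on $\{t\le T,|x|\le r\}$ by a square-integrable random variable.
\end{itemize}
Condition (ii) is of the type used in \cite{RSZ}. It is what remains of the nonlinear domination-monotonicity conditions once the adjoint functions are eliminated.

\medskip\noindent\textbf{Assumption 2.} There are $p\ge2$ and a gauge $\kappa$ such that, with $\rho(r)=r^{p-1}\kappa(r)$, the following hold.
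\begin{itemize}
\item[(i)] (Growth.) $|g(t,x)|+|G(x)|\le\zeta+L\rho(1+|x|)$ for some $\zeta\in L^2$.
\item[(ii)] (Coercivity.) For a.e.\ $t$, all $\Theta\in L^2(\F_t)$ with $X$ bounded, and all $y$,
\begin{align*}
\E|(b,\sigma)[t,\Theta]-(b,\sigma)[t,0]|^p&\le L\big(1+\E|X|^p+\cD_t(\Theta,0)\big),\\
|\Psi(y)-\Psi(0)|^p&\le L\big(1-\<\Psi(y)-\Psi(0),y\>\big).
\end{align*}
\item[(iii)] $(b,\sigma)[\cdot,0]\in\cH^{\bar p}$ for some $\bar p>p$. If $\kappa$ is bounded, $\bar p=p$ is allowed.
\end{itemize}
For $p=2$, part (ii) follows from Assumption 1.

\medskip\noindent\textbf{Assumption 3.} $\Gamma[\cdot,0]$ and $\Phi[0]$ are bounded, and $|g(t,x)|+|G(x)|\le L(1+|x|)^\gamma$ for some $\gamma\ge1$.

\subsection{Prior estimates}
\begin{lem}\label{back}
Let $(Y,Z)\in\cS^{q_0}\times\cH^{q_0}$ for some $q_0>1$, and let $\d Y=F\,\d t+Z\,\d W$ with
\[
|F_t|\le\phi_t+L(|Y_t|+|Z_t|+\E|Y_t|+\E|Z_t|),\qquad \phi\ge0\text{ progressive}.
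\]
Suppose that $\Xi:=|Y_T|+\int_0^T\phi_t\d t\in L^q$, where $1<q\le2$, and put $\Xi'=\Xi+\|\Xi\|_q$. Then, for all $s>0$,
\[
N_q(Y,Z)\le C\|\Xi\|_q,\qquad P(Y^*>s)\le C\,\E\min\{(\Xi'/s)^q,(\Xi'/s)^3\},
\]
with $C=C(q,L,T)$.
\end{lem}

The next estimate replaces the duality identity. Its constant does not depend on the growth of $g$ and $G$.

\begin{lem}\label{local}
Let $\theta,\theta'$ be $2$-solutions of two systems that satisfy Assumption 1 and differ only in the pairs $(g,G)$ and $(g',G')$. Suppose that $\|X^*\|_2+N_q(Y,Z)\le K$ for both, where $1<q\le2$. Let $\tau\le T$ be a stopping time such that $|X|\le r$ on $[0,\tau]$ and both solutions, restricted to $[0,\tau]$, have finite $\M^2$-norm. Put
\[
\delta_r=\Big\|\sup_{|x|\le r}|G-G'|+\int_0^T\sup_{|x|\le r}|g-g'|\,\d t\Big\|_2 .
\]
Then, with $C=C(K,q,L,T)$,
\begin{equation}\label{loc}
\E[1\wedge(\hat X^*)^2]\le C\Big\{\big(\E[1_{\{\tau<T\}}\<\hat X_\tau,\hat Y_\tau\>]\big)^-+P(\tau<T)^{1/q'}+\delta_r\Big\}.
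\end{equation}
\end{lem}

\subsection{Method of continuity and approximation}
The following lemma is known in substance \cite{HP,Yu,RSZ}. We prove it in the form that we need.

\begin{lem}\label{lip}
Let Assumption 1 hold, with $g,G$ uniformly Lipschitz in $x$. Add inputs $\iota\in\R^n\times L^2\times\cH^2$ to $(\Psi,\Phi,\Gamma)$. Then $(\pi)$ has a unique solution in $\M^2$, and $\|\hat\theta\|_{\M^2}\le C\|\hat\iota\|$.
\end{lem}

For $\lambda>0$, let $G_\lambda=G\circ(I+\lambda G)^{-1}$ be the Yosida approximation, and define $g_\lambda$ likewise. The map $G_\lambda$ is monotone and $1/\lambda$-Lipschitz, $|G_\lambda|\le|G|$, and $G_\lambda\to G$ locally uniformly as $\lambda\to0$; see \cite[Chapter II]{Br}.

We allow $\lambda$ to be random. Let $\Lambda_k$ be the set of progressive processes with values in $[c,1/k]$ for some $c>0$. For $\lambda\in\Lambda_1$, let $\theta^\lambda\in\M^2$ solve $(\pi)$ with the pair $(g_{\lambda_t},G_{\lambda_T})$, which we abbreviate to $(g_\lambda,G_\lambda)$. Put
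\[
\Xi^\lambda=|G_\lambda(X^\lambda_T)|+\int_0^T|g_\lambda(t,X^\lambda_t)|\,\d t .
\]
By dominated convergence, for each fixed $r$,
\begin{equation}\label{delta}
\delta_r\to0\quad\text{as }k\to\infty,\text{ uniformly over pairs }\lambda,\lambda'\in\Lambda_k .
\end{equation}

\begin{lem}\label{limit}
Let Assumption 1 hold, and let $\lambda^j\in\Lambda_{k_j}$ with $k_j\to\infty$. Suppose that $X^{\lambda^j}$ is bounded in $\cS^p$, $p\ge2$, and Cauchy in probability for the supremum norm. Suppose also that $\Xi^{\lambda^j}$ is bounded in $L^q$, $1<q\le2$. Then $\theta^{\lambda^j}$ converges in $\cS^s\times\cS^s\times\cH^s$, for $1<s<q$, to a $p$-solution of $(\pi)$.
\end{lem}

\begin{lem}\label{energy}
Under Assumptions 1 and 3, with $q=1+1/(2\gamma)$,
\[
\sup_{\lambda\in\Lambda_1}\big\{\|(X^\lambda)^*\|_2+N_q(Y^\lambda,Z^\lambda)+\|\Xi^\lambda\|_q\big\}<\infty .
\]
\end{lem}

\subsection{Existence and uniqueness}
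\begin{thm}\label{main}
Let Assumptions 1 and 2 and condition \eqref{crit} hold. Then System $(\pi)$ has exactly one $p$-solution, and it is the limit of $\theta^{1/k}$. It satisfies $(Y,Z)\in\cS^q\times\cH^q$ for all $1<q<p'$, and also for $q=p'$ if $\kappa$ is bounded.
\end{thm}

\begin{rem}\label{wu}
For $p=2$ and $\kappa=1$, the solution lies in $\M^2$. To recover \cite[Theorem 3.3]{Wu}, we read its domination inequalities with first powers of the increments of the adjoint functions, and its monotonicity inequalities with their squares, as they are used in its proof. Freeze the four expectations and the cross arguments of $\Psi_i$ and $\Phi_i$. The stacked coefficients then satisfy Assumption 1 with $g=G=0$, uniformly in the frozen values. These values enter with the small Lipschitz constants $\eps,\epsilon$ of \cite{Wu}. By Lemma \ref{lip}, the map from frozen values to new values is a contraction, and its fixed point is the unique solution. We claim this tolerance of small non-monotone terms only in the Lipschitz case.
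\end{rem}

\begin{thm}\label{sharp}
In each of the following cases there is a system with $n=2$, $d=1$, no mean field and $\Psi=\Phi=f=g=0$ that has both the zero solution and a nonzero $p$-solution.
\begin{itemize}
\item[(a)] $p=2$, and $\kappa$ is any gauge for which \eqref{crit} fails. The system satisfies Assumptions 1 and 2, with $b=0$ and $\sigma=-1_E(t)z$ for a deterministic set $E$.
\item[(b)] $p\ge2$ and $\gamma>p-1$ are arbitrary. The system satisfies Assumptions 1, 2(ii), 2(iii) and 3. Here $\sigma=0$, and $G$ is the gradient of a convex function.
\end{itemize}
Hence, for $p=2$ and a given gauge, all systems satisfying Assumptions 1 and 2 have exactly one $2$-solution if and only if \eqref{crit} holds.
\end{thm}

\begin{thm}\label{exist}
Let Assumptions 1 and 3 hold, with any $\gamma$. Suppose that $\Gamma$ depends on $\Theta$ only through $m=(\E X,\E Y)$, and $\Phi$ depends on $X$ only through $\E X$. Suppose also that for every $\eps>0$ there is $C_\eps$ with
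\begin{equation}\label{sub}
|\sigma(t,x,y,z,m)|\le\eps|z|+C_\eps(1+|x|+|y|+|m|).
\end{equation}
Then System $(\pi)$ has a $2$-solution.
\end{thm}

Two questions remain open. We do not determine the exact logarithmic threshold for $p>2$. We also do not know whether \eqref{sub} is needed in general. For Hamiltonian systems it is not, as the next section shows.

\section{Application to stochastic linear-convex problems}
\textbf{Assumption 4.}
\begin{itemize}
\item[(i)] The coefficients and free terms in \eqref{state} are bounded and progressive, and $\bar A,\bar B,H,x_0$ are deterministic.
\item[(ii)] $\ell_0$ and $\ell(t,\cdot)$ take values in $[0,\infty]$ and are proper, lower semicontinuous and uniformly convex with parameter $\delta>0$. The function $\ell_0$ is deterministic and $\ell$ is progressive. For some bounded progressive $a$, the process $\ell(t,a_t)$ is bounded.
\item[(iii)] $\varphi$ and $\psi(t,\cdot)$ are nonnegative, convex and $C^1$, and are respectively $\F_T$-measurable and progressive. They are uniformly bounded at $x=0$, and $|\nabla\varphi|+|\nabla\psi|\le L(1+|x|)^\gamma$ for some $\gamma\ge1$.
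\end{itemize}
No coefficient is required to be small. In particular, the initial cost $f_{11}(\xi_1+\tau\xi_2)+f_{12}(\xi_2+\tau\xi_1)$ of \cite{Wu} is allowed for every $|\tau|\ne1$.

Let $h(t,v)$ be the minimizer of $\ell(t,\cdot)+\<v,\cdot\>$, and define $h_0$ from $\ell_0$ in the same way. The stochastic Hamiltonian system consists of \eqref{state} and
\begin{equation}\label{ham}
\begin{cases}
\d Y=-\big(A^\top Y+\bar A^\top\E Y+\mathsf C^\top Z+\nabla\psi(t,X)\big)\d t+Z\,\d W,\\
Y_T=\nabla\varphi(X_T),\qquad \xi=h_0(H^\top Y_0),\\
u=h(t,v),\qquad v=B^\top Y+\bar B^\top\E Y+D^\top Z .
\end{cases}
\end{equation}

\begin{thm}\label{LC}
Let Assumption 4 hold.
\begin{itemize}
\item[(a)] Problem (LC) has a unique optimal control. It is the pair $(\xi,u)$ associated with some $2$-solution of \eqref{state}, \eqref{ham}.
\item[(b)] Suppose also that $\ell_0$ and $\ell(t,\cdot)$ are at least $c|\cdot|^p-L$, with $c>0$ and $p\ge2$. Suppose that $|\nabla\varphi|+|\nabla\psi|\le L(1+|x|)^{p-1}\kappa(1+|x|)$ for a gauge satisfying \eqref{crit}. Then the Hamiltonian system has exactly one $p$-solution, and this solution gives the optimal control.
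\end{itemize}
\end{thm}

\begin{proof}
Uniform convexity gives $-\<\hat h,\hat v\>\ge\delta|\hat h|^2$, and the same for $h_0$. The processes $u^0=h(\cdot,0)$ and $\ell(\cdot,u^0)$ are bounded, by comparison with $a$. Put $G=\nabla\varphi-\nabla\varphi(0)$ and $g=\nabla\psi-\nabla\psi(\cdot,0)$, and include the values at $0$ in $\Phi$ and $f$. The terms containing $A,\bar A,\mathsf C$ cancel in expectation, so
\[
\cD_t=-\E\<\hat u,\hat v\>\ge\delta\,\E|\hat u|^2 .
\]
Thus Assumptions 1 and 3 hold.

For constant $\lambda$, the system solved by $\theta^\lambda$ is the Hamiltonian system of a cost $J_\lambda$. This cost is obtained by replacing $\varphi(x)-\varphi(0)-\<\nabla\varphi(0),x\>$ by its Moreau envelope, and likewise for $\psi$. Hence $J_\lambda\uparrow J$ as $\lambda\downarrow0$. Let $c^\lambda=(\xi^\lambda,u^\lambda)$ be the associated control, and let $c=(\xi,u)$ be any control, with state $X$. Convexity and It\^o's formula for $\<Y^\lambda,X-X^\lambda\>$ give
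\begin{align*}
J_\lambda(c)-J_\lambda(c^\lambda)&\ge\ell_0(\xi)-\ell_0(\xi^\lambda)+\<H^\top Y^\lambda_0,\xi-\xi^\lambda\>\\
&\quad+\E\int_0^T\big(\ell(t,u)-\ell(t,u^\lambda)+\<v^\lambda,u-u^\lambda\>\big)\d t\ \ge\ \frac\delta2\|c-c^\lambda\|^2 .
\end{align*}
For $\lambda'<\lambda$, it follows that
\[
J_{\lambda'}(c^{\lambda'})\ge J_\lambda(c^{\lambda'})\ge J_\lambda(c^\lambda)+\tfrac\delta2\|c^{\lambda'}-c^\lambda\|^2 .
\]
These values are at most $\inf J$, which is finite because bounded controls give states with all moments. So $c^\lambda$ converges to some $c^*$, and $X^\lambda$ converges in $\cS^2$. Lemmas \ref{limit} and \ref{energy} give a $2$-solution whose control is $c^*$. By lower semicontinuity,
\[
J_\lambda(c^*)\le\liminf_{\lambda'\to0}J_\lambda(c^{\lambda'})\le\inf J .
\]
Letting $\lambda\to0$ shows that $c^*$ is optimal. It is unique by strict convexity. This proves (a).

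In case (b), the definition of $h$ gives
\[
-\<v,h(t,v)-u^0_t\>\ge\ell(t,h(t,v))-\ell(t,u^0_t)\ge c|h(t,v)|^p-C,
\]
and the same holds for $h_0$. So Assumption 2 holds. The solution of Theorem \ref{main} is the limit of $\theta^{1/k}$, and is therefore the one found in (a).
\end{proof}

\section{Application to problems with input constraints}
Let $\ell_0(\xi)=\frac12\<M\xi,\xi\>$ on $U_0$ and $\ell(t,u)=\frac12\<R_tu,u\>$ on $U(t,\omega)$, with the value $+\infty$ elsewhere. The constraint sets are nonempty, closed and convex, and $U$ has a progressive graph and a bounded progressive selection. The matrices $M,R$ are symmetric, bounded and uniformly positive definite, and $R$ is progressive. Let $\Pi_0$ and $\Pi(t,\cdot)$ be the projections onto these sets in the norms defined by $M$ and $R_t$.

\begin{thm}
Under these conditions and Assumption 4(i), (iii), the unique optimal control is
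\[
\xi=\Pi_0(-M^{-1}H^\top Y_0),\qquad u_t=\Pi(t,-R_t^{-1}v_t)
\]
for some $2$-solution of \eqref{state}, \eqref{ham}. There is no other $2$-solution if either
\begin{itemize}
\item[(i)] $|\nabla\varphi|+|\nabla\psi|\le L(1+|x|)\kappa(1+|x|)$ for a gauge satisfying \eqref{crit}, or
\item[(ii)] the constraint sets are uniformly bounded.
\end{itemize}
\end{thm}

\begin{proof}
The two projections are $h_0$ and $h$, so Theorem \ref{LC}(a) applies. In case (i), use Theorem \ref{LC}(b) with $p=2$. In case (ii), use it with $p=\gamma+1$ and $\kappa=1$. Every $2$-solution then has a bounded control, and so is a $p$-solution.
\end{proof}

\begin{exa}
For every $\gamma>1$, the maximum principle can fail to be sufficient among $2$-solutions. Take the construction for Theorem \ref{sharp}(b) with $p=2$. Put $B_t=v_j/\sqrt{c_j}$ on its $j$th active set, and $B_t=0$ elsewhere. This process is bounded. Consider
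\[
\d X=B_tu_t\,\d t,\quad X_0=0,\qquad J(u)=\E\Big[\varphi(X_T)+\frac12\int_0^Tu_t^2\,\d t\Big],
\]
where $\nabla\varphi=G$ and $\varphi(0)=0$, so that $\varphi\ge0$. The optimal control is $u=0$. The nonzero solution also solves the Hamiltonian system, with $u=-B^\top Y=\sqrt{c_j}$ on the $j$th active set. Its cost is positive and at most $C\sum_j\eps_j<\infty$.
\end{exa}

\section{Appendix}
\subsection{Proofs of the lemmas in Section 3}

\begin{proof}[Proof of Lemma \ref{back}]
We use \cite[Proposition 3.2 and Theorem 4.2]{BDHPS}. For $q>1$, a BSDE with a uniformly Lipschitz generator $F$ has a unique solution in $\cS^q\times\cH^q$ if $|Y_T|+\int|F(t,0,0)|\d t\in L^q$. The norm of the solution is at most a constant times the $L^q$-norm of this quantity.

Put $m_t=\E|Y_t|+\E|Z_t|$, which is integrable in $t$. Write $F_t=v_t(\phi_t+Lm_t+L|Y_t|+L|Z_t|)$ with $|v_t|\le1$. Then $(Y,Z)$ solves a linear BSDE with bounded coefficients and free term $\beta=v(\phi+Lm)$. By uniqueness for the exponent $q\wedge q_0$, it lies in $\cS^q\times\cH^q$. On an interval of length $\eps\le1$, $\int m$ is at most $\sqrt\eps$ times the norm $N_q$ over that interval. Absorbing this term and iterating backwards gives the first estimate.

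Consequently, $\Xi'':=|Y_T|+\int|\beta|\le C\Xi'$. Split the data of the linear equation into
\[
\big(Y_T1_{\{|Y_T|\le s\}},\ \beta_t1_{\{\int_0^t|\beta|\le s\}}\big)
\]
and the remainder. The two parts have size at most $2(\Xi''\wedge s)$ and $\Xi''1_{\{\Xi''>s\}}$. Apply Chebyshev's inequality to the two corresponding solutions, with exponents $3$ and $q$. This gives the second estimate.
\end{proof}

\begin{proof}[Proof of Lemma \ref{local}]
Assumption 1(ii) holds only in expectation, so we apply it to the truncated variables $\Theta_t=\theta_t1_{\{t<\tau\}}$ and $\Theta'_t=\theta'_t1_{\{t<\tau\}}$. Put
\[
D_t=\cD_t(\Theta_t,\Theta_t'),\qquad e_t=\E[(|\theta_t|+|\theta'_t|)1_{\{\tau<T\}}],\qquad \eps=P(\tau<T)^{1/q'} .
\]
The inequalities of Minkowski and H\"older give $|e|_T\le C\eps$ and $\int(\E|\hat\theta_t|)^2\d t\le C$.

On $\{t<\tau\}$, the difference $\hat\Gamma_t=\Gamma[t,\theta_t]-\Gamma[t,\theta'_t]$ is within $Le_t$ of $\Gamma[t,\Theta_t]-\Gamma[t,\Theta'_t]$. Off this event, $\Theta_t=\Theta'_t$. Therefore
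\begin{align*}
D_t&\le-\E[1_{\{t<\tau\}}\<\hat\Gamma_t,\hat\theta_t\>]+Le_t\E|\hat\theta_t|,\\
\E[1_{\{t<\tau\}}(|\hat b_t|^2+|\hat\sigma_t|^2)]&\le2L\big(\E[1_{\{t<\tau\}}|\hat X_t|^2]+D_t\big)+2L^2e_t^2 .
\end{align*}
The same truncation at time $T$ gives $\E[1_{\{\tau=T\}}\<\hat\Phi,\hat X_T\>]\ge-C\eps$. Monotonicity of $g'$ gives
\[
\<g(X)-g'(X'),\hat X\>\ge-|g(X)-g'(X)|\,|\hat X|,
\]
and likewise for $G$.

Apply It\^o's formula to $\<\hat X,\hat Y\>$ on $[0,\tau]$. The stochastic integrals have mean zero there, and we obtain
\[
\cE:=-\<\hat\Psi,\hat Y_0\>+\int_0^TD_t\,\d t\le-\E[1_{\{\tau<T\}}\<\hat X_\tau,\hat Y_\tau\>]+C(\eps+\delta_r).
\]
The domination bounds and the Burkholder and Gronwall inequalities give $\E\sup_{t\le\tau}|\hat X_t|^2\le C(\cE+\eps^2)$. Adding $P(\tau<T)$ proves \eqref{loc}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lip}]
Absorb $g,G$ into $f,\Phi$. This preserves Assumption 1, with a larger $L$. For $\alpha\in[0,1]$, consider the coefficients $\alpha(\Psi,\Phi,\Gamma)+\iota$. For two solutions, put $\cE=\alpha(-\<\hat\Psi,\hat Y_0\>+\int\cD_t\d t)$. Domination and $\alpha^2\le\alpha$, Lemma \ref{back}, and It\^o's formula give, respectively,
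\[
\|\hat X^*\|_2^2\le C(\cE+\|\hat\iota\|^2),\quad N_2(\hat Y,\hat Z)\le C(\|\hat X^*\|_2+\|\hat\iota\|),\quad \cE\le C\|\hat\iota\|\,\|\hat\theta\|_{\M^2}.
\]
Hence $\|\hat\theta\|_{\M^2}\le C\|\hat\iota\|$, uniformly in $\alpha$.

The system is decoupled and solvable at $\alpha=0$. Suppose it is solvable at $\alpha$ for all inputs. Map $\theta$ to the solution with input $\iota+\eps(\Psi(Y_0),\Phi[X_T],\Gamma[\cdot,\theta])$. This map is a contraction for all $\eps\le\eps_0$, with $\eps_0$ independent of $\alpha$. Its fixed point solves the system at $\alpha+\eps$. Finitely many steps reach $\alpha=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{limit}]
Write $X^j=X^{\lambda^j}$, and let $X$ be the limit. It lies in $\cS^p$ by Fatou's lemma, and $X^j\to X$ in $\cS^s$. By local uniform convergence and Assumption 1(iii),
\[
|G_{\lambda^j}(X^j_T)-G(X_T)|+\int_0^T|g_{\lambda^j}(t,X^j_t)-g(t,X_t)|\,\d t\to0
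\]
in probability. This quantity is bounded in $L^q$, so it tends to zero in $L^s$. Lemma \ref{back}, applied to differences, shows that $(Y^j,Z^j)$ is Cauchy in $\cS^s\times\cH^s$. Every term of $(\pi)$ now passes to the limit.
\end{proof}

\begin{proof}[Proof of Lemma \ref{energy}]
Write $\theta=\theta^\lambda$, and put
\begin{align*}
\cE&=-\<\Psi(Y_0)-\Psi(0),Y_0\>+\int_0^T\cD_t(\theta_t,0)\,\d t,\\
\mathcal R&=\E\Big[\<G_\lambda(X_T),X_T\>+\int_0^T\<g_\lambda(t,X_t),X_t\>\d t\Big].
\end{align*}
Both are nonnegative. Under Assumption 1 alone, It\^o's formula for $\<X,Y\>$ gives
\begin{equation}\label{en}
\cE+\mathcal R\le\<\Psi(0),Y_0\>+\E\int_0^T\<\Gamma[t,0],\theta_t\>\d t-\E\<\Phi[0],X_T\>.
\end{equation}
Let $w=G_\lambda(x)$ with $|w|\ge1$, and put $r=|w|^{1/(2\gamma)}$. Monotonicity between $x$ and $rw/|w|$ gives
\[
|w|^q=r|w|\le\<w,x\>+Cr^\gamma(|x|+r)\le\<w,x\>+C(|w|+|x|^2).
\]
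So $|G_\lambda(x)|^q\le C(1+|x|^2+\<G_\lambda(x),x\>)$ for all $x$, and likewise for $g_\lambda$. Together with domination and Lemma \ref{back}, this yields
\[
\|X^*\|_2^2+N_q(Y,Z)^q+\|\Xi^\lambda\|_q^q\le C(1+\cE+\mathcal R).
\]
By \eqref{en}, the right side is at most $C(1+\|X^*\|_2+N_q(Y,Z))$. Since $q>1$, the bound follows.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\textbf{Step 1: $X^{1/k}$ is bounded in $\cS^p$.} Write $\theta=\theta^{1/k}$, and let $\cE$ be as in \eqref{en}. Let $\tau$ be the exit time of $X$ from a large ball, capped at $T$. Apply Assumption 2(ii) to $\Theta_t=\theta_t1_{\{t<\tau\}}$. On $\{t<\tau\}$, the coefficients at $\theta_t$ and at $\Theta_t$ differ by at most $Le_t$, where $e_t=\E|\theta_t-\Theta_t|$. The Burkholder and Gronwall inequalities give
\[
\E\sup_{t\le\tau}|X_t|^p\le C\Big(1+|e|_T^p-\<\Psi(Y_0)-\Psi(0),Y_0\>+\int_0^T\cD_t(\Theta_t,0)\,\d t\Big).
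\]
As the ball grows, $\Theta\to\theta$ in $\cH^2$. Hence $\|X^*\|_p^p\le C(1+\cE)$.

Take $q=\bar p'$. There is $\gamma\in[p-1,p)$ with $\gamma q\le p$ and $\rho(r)\le Cr^\gamma$. Indeed, take $\gamma=p-1$ if $\kappa$ is bounded, and otherwise use $q<p'$ and \eqref{potter}. Lemma \ref{back} gives $N_q(Y,Z)\le C(1+\|X^*\|_p)^\gamma$. By \eqref{en} and Assumption 2(iii),
\[
\|X^*\|_p^p\le C\big(1+\|X^*\|_2+N_q(Y,Z)\big)\le C(1+\|X^*\|_p)^\gamma .
\]
Since $\gamma<p$, the bound is uniform in $k$.

\medskip\noindent\textbf{Step 2: a tail estimate.} Let $\theta$ be a $p$-solution of $(\pi)$ or of one of its approximations, with $\|X^*\|_p\le K$. Constants may now depend on $K$. Fix any $q\in(1,p')$, and choose $\gamma>p-1$ with $\gamma q<p$. Put
\[
\eta=\zeta+|\Phi[0]|+\int_0^T|f[t,0]|\,\d t,\qquad R=1+X^*+\eta^{1/(p-1)} .
\]
Then $\E R^p\le C$, because $p'\le2$. Lemma \ref{back} applies with $\Xi'\le C\rho(R)$. In particular $N_q(Y,Z)\le C$, and the same holds with $q=p'$ if $\kappa$ is bounded.

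We have $\rho(R)/\rho(r)\le C(R/r)^\gamma$ for $1\le r\le R$, and $\rho(R)/\rho(r)\le(R/r)^{p-1}$ for $r\ge R$. Therefore
\begin{multline}\label{tail}
\int_1^\infty r^{p-1}P(Y^*>\rho(r))\,\d r\\
\le C\,\E\Big[\int_1^Rr^{p-1}\Big(\frac Rr\Big)^{\gamma q}\d r+\int_R^\infty r^{p-1}\Big(\frac Rr\Big)^{3(p-1)}\d r\Big]\le C\,\E R^p\le C .
\end{multline}

\medskip\noindent\textbf{Step 3: a good level.} Let $\theta,\theta'$ be two solutions as in Step 2. Their initial values are deterministic and smaller than some $r_0=r_0(K)\ge1$. For $r\ge r_0$, set
\[
\tau_r=\inf\{t:|X_t|\vee|X'_t|>r\ \text{ or }\ |Y_t|\vee|Y'_t|>\rho(r)\}\wedge T,\qquad P_r=P(\tau_r<T).
\]
On $[0,\tau_r]$, the processes $X,X',Y,Y'$ are bounded and the generators are integrable. It\^o's formula for $|Y|^2$ and $|Y'|^2$ then shows that $Z,Z'$ are square integrable there. Lemma \ref{local} gives
\[
\E[1\wedge(\hat X^*)^2]\le C\big(r\rho(r)P_r+P_r^{1/q'}+\delta_r\big).
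\]
By \eqref{tail} and the bound in $\cS^p$,
\[
\int_{r_0}^\infty r\rho(r)P_r\,\frac{\d r}{r\kappa(r)}=\int_{r_0}^\infty r^{p-1}P_r\,\d r\le C .
\]
For $r_1>r_0$, put $I(r_1)=\int_{r_0}^{r_1}\d r/(r\kappa(r))$. Some $r\in[r_0,r_1]$, which may depend on the two solutions, satisfies $P_r\le r\rho(r)P_r\le C/I(r_1)$. Hence
\begin{equation}\label{key}
\E[1\wedge(\hat X^*)^2]\le C\big(I(r_1)^{-1}+I(r_1)^{-1/q'}+\delta_{r_1}\big).
\end{equation}

\medskip\noindent\textbf{Step 4: conclusion.} By \eqref{crit}, $I(r_1)\to\infty$. For two $p$-solutions of $(\pi)$ we have $\delta_{r_1}=0$, so \eqref{key} gives $X=X'$. Lemma \ref{back} then gives $(Y,Z)=(Y',Z')$.

For the approximations, \eqref{key} and \eqref{delta} show that $X^{1/k}$ is Cauchy in probability. The variables $\Xi^{1/k}$ are bounded in $L^q$ by Step 1 and Assumption 2(i). Lemma \ref{limit} gives a $p$-solution, and Step 2 gives its integrability.\qed

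\subsection{Proof of Theorem \ref{sharp}}
Identify $\R^2$ with $\mathbb C$. A variable \emph{splits} between two values if, over a prescribed time interval, it runs as a continuous martingale from its current value to one of them. This is possible whenever the current value lies between them on a line. One takes conditional expectations of a two-valued function of the Brownian increment. The path stays on the segment, and the martingale property determines the probabilities.

\medskip\noindent\textbf{(a)} Put
\[
K_j=\kappa(2^j),\quad a_j=2^j,\quad r_j=a_jK_j,\quad s_j=a_jK_j^2,\quad s'_j=s_{j+1}-r_{j+1}+r_j .
\]
Then $\sum1/K_j<\infty$, $K_{j+1}/K_j\to1$ and $s'_j/s_j\to2$. We use only $j\ge j_0$, with $j_0$ large.

Divide $[0,T)$ into consecutive deterministic intervals, one for each move below. In an \emph{$X$-move}, $X$ splits and $X+Y$ stays constant. In a \emph{$Y$-move}, $Y$ splits and $X$ stays constant. Paths that do not take part in a move stay constant. Let $E$ be the union of the intervals of $X$-moves. Then $\d X=-1_E\,\d Y$.

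Start from $(0,0)$. An $X$-move leads to $\pm(r_{j_0},-r_{j_0})$. A $Y$-move then leads either to $Y=0$, where the path stops, or to $\pm(r_{j_0},-s_{j_0})$. We describe the branch with sign $+$; the other is its negative. Stage $j$ starts from $(r_j,-s_j)$ and has three moves.
\begin{enumerate}
\item A $Y$-move splits $Y$ between $0$, where the path stops, and $-s'_j$.
\item An $X$-move splits $X$ between $r_{j+1}$ and $-a_j$. The first outcome is $(r_{j+1},-s_{j+1})$, which goes on to stage $j+1$. The second is $(-a_j,-t_j)$, where $t_j=s'_j-r_j-a_j$.
\item After the second outcome, an $X$-move leads to
\[
(x,y)=(-a_j\pm ir_j,\ -t_j\mp ir_j),
\]
where the path stops.
\end{enumerate}
Let $P_j$ be the probability of reaching stage $j$. Then
\[
\frac{P_{j+1}}{P_j}=\frac{s_j}{s'_j}\cdot\frac{r_j+a_j}{r_{j+1}+a_j},\qquad
\frac{P_{j+1}r_{j+1}s_{j+1}}{P_jr_js_j}\le\frac{s_{j+1}}{s'_j}\Big(1+\frac1{K_j}\Big)=1+O(1/K_j).
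\]
So $P_j\le C/(r_js_j)$, and almost every path stops before $T$. For $1<q<2$,
\[
\E(X^*)^2\le C\sum P_jr_j^2\le C\sum\frac1{K_j}<\infty,\qquad \E(Y^*)^q\le C\sum P_js_j^q<\infty .
\]
Hence $\d Y=Z\,\d W$ with $Z\in\cH^q$, and $\d X=-1_EZ\,\d W$. Assumption 1(ii) holds because $\cD_t=\E|\hat\sigma|^2$.

It remains to define $G$ so that $Y_T=G(X_T)$. On paths that stop with $Y=0$, take $G=0$. On a path that stops at $(x,y)$ in move 3, put
\[
\eta=\<x,y\>/|y|,\qquad\beta=\operatorname{Im}(x\bar y)/|y|^2,
\]
so that $x=\eta y/|y|+i\beta y$. Since $t_j\sim2s_j$ and $a_js_j=r_j^2$, we have $\eta\sim a_j/2$ and $|\beta|\sim1/(2K_j)$.

Let $G$ be the inverse of the monotone map $w\mapsto\eta\,\partial|w|+i\beta w$. Explicitly, $G(v)=0$ for $|v|\le\eta$, and otherwise
\[
G(v)=\frac{l\,v}{\eta+i\beta l},\qquad l=|G(v)|=\frac{\sqrt{|v|^2-\eta^2}}{|\beta|}.
\]
This map is continuous and monotone, and $G(x)=y$. Finally,
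\[
|G(v)|\le CK_j|v|1_{\{|v|>a_j/4\}}\le C|v|\kappa(1+|v|),
\]
with $C$ independent of $j$. Thus Assumptions 1 and 2 hold, and both $(X,Y,Z)$ and $0$ are $2$-solutions.

\medskip\noindent\textbf{(b)} Choose $S$ with $2^{p-1}<S<2^\gamma$. For $j\ge0$, put
\[
\eps_j=\frac1{(j+1)(j+2)},\quad x_j=\frac{2^jj}{j+1}e^{ij\pi/3},\quad y_j=-S^je^{ij\pi/3},\quad\nu_j=\frac{1+\eps_j}{2S}.
\]
Divide $[0,T)$ into consecutive intervals $I_j$ of length $T\eps_j$. Start from $(x_0,y_0)=(0,-1)$. A path that has not stopped enters $I_j$ at $(x_j,y_j)$.
\begin{enumerate}
\item In the first half of $I_j$, $Y$ is constant and $X$ moves to $x_{j+1}$ with velocity $v_j=2(x_{j+1}-x_j)/(T\eps_j)$. We call these pairs $(t,\omega)$ the $j$th \emph{active set}.
\item In the second half, $X$ is constant and $Y$ splits between $y_{j+1}$, with probability $\nu_j$, and $w_j=(y_j-\nu_jy_{j+1})/(1-\nu_j)$. At $w_j$ the path stops.
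\end{enumerate}
The probability of reaching stage $j$ is at most $C(2S)^{-j}$. Hence $X\in\cS^p$, and $Y$ is a martingale in $\cS^q$ for $q>1$ close to $1$. Direct computation gives
\[
c_j:=-\<v_j,y_j\>=\frac{2(2S)^j}{T},\qquad\<w_j,x_{j+1}\>=\frac{S^j|x_{j+1}|\eps_j}{2(1-\nu_j)} .
\]
Since $2S>2^p$, we have $|v_j|^2+|v_j|^p\le Cc_j$.

Let $\chi$ be the projection of $\R$ onto $[-1,1]$. Define
\[
b(t,y)=v_j\,\chi(-\<v_j,y\>/c_j)
\]
on the $j$th active set, and $b=0$ elsewhere. Then $b$ is progressive and uniformly Lipschitz, $b(t,0)=0$ and $b(t,y_j)=v_j$. Moreover, $-\<\hat b,\hat y\>\ge c_j\hat\chi^2\ge|\hat b|^2/C$ and $|b|^p\le|v_j|^p\chi^2\le-C\<b,y\>$. These are Assumptions 1(ii) and 2(ii).

On paths that stop at $w_j$, define
\[
G(x)=w_j\big(\<w_j,x\>^+/\<w_j,x_{j+1}\>\big)^\gamma .
\]
This is the gradient of a convex function, and $G(x_{j+1})=w_j$. Since $S<2^\gamma$,
\[
|G(x)|\le CS^j(2^j\eps_j)^{-\gamma}|x|^\gamma\le C|x|^\gamma .
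\]
So we have a nonzero $p$-solution, while $0$ is also a solution.\qed

\subsection{Proof of Theorem \ref{exist}}
We do not prove that $\theta^{1/k}$ converges. We construct a Cauchy sequence of approximations by choosing $\lambda$ at random after an exit time. Let $q=1+1/(2\gamma)$.

\medskip\noindent\textbf{Step 1: compactness.} By Lemma \ref{energy}, the functions $m^\lambda_t=(\E X^\lambda_t,\E Y^\lambda_t)$ are uniformly bounded and have uniformly bounded variation. Hence the set $\mathcal M=\{m^\lambda\}$ is totally bounded for the norm $\|m\|=|m|_T+|m_T|$. By \eqref{sub}, for all $\eps>0$,
\[
\int_s^t|\sigma|^2\le2\eps^2|Z^\lambda|_T^2+C'_\eps(t-s)\big(1+(X^\lambda)^*+(Y^\lambda)^*\big)^2 .
\]
So the quadratic variations of the $X^\lambda$ are equicontinuous in probability. The drifts are bounded in $\cH^q$. A time change of each martingale component to a Brownian motion shows that the family $\{X^\lambda\}$ is tight in $C([0,T];\R^n)$.

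\medskip\noindent\textbf{Step 2: frozen systems.} For fixed $m$, the inequalities for $\Gamma$ and $\Phi$ in Assumption 1(ii) hold pointwise. To see this, apply them to variables that equal $v$ and $v'$ on an event $O\in\F_t$, and both equal $(m,0)$ off $O$. Replacing the actual means by $m$ causes an error of order $P(O)^2$. For $t>0$, the $\sigma$-field $\F_t$ is atomless, so a pointwise violation on an event of positive probability is impossible. The argument for $\Phi$ is the same.

Let $\tau\le T$ be a stopping time, $a\in L^2(\F_\tau)$, $m\in\mathcal M$ and $\lambda\in\Lambda_1$. Consider the system on $[\tau,T]$ with the pair $(g_\lambda,G_\lambda)$ and the means frozen at $m$. Write $w=(U,V,Q)$ for the unknown, and impose $U_\tau=a-V_\tau$. The proof of Lemma \ref{lip} applies unchanged and gives a unique square-integrable solution.

All estimates for this system may be multiplied by $1_O$ with $O\in\F_\tau$. In particular, the solution is \emph{local}: on such an event, it depends only on the restrictions of $\tau,a,\lambda$ to that event.

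Put $\cN_O(w)=\E[1_O((U^*)^2+(V^*)^q+|Q|_T^q)]$, with all norms taken over $[\tau,T]$. Also put
\[
\cE_O=\E\Big[1_O\Big(\<G_\lambda(U_T),U_T\>+\int_\tau^T\big(\<g_\lambda(t,U),U\>-\<\Gamma(t,w,m)-\Gamma(t,0,m),w\>\big)\d t\Big)\Big].
\]
The proof of Lemma \ref{energy} and Young's inequality give
\begin{align*}
\cN_O(w)&\le C_1\big(\E[1_O(1+|U_\tau|^2)]+\cE_O\big),\\
\cE_O&\le\E[1_O\<U_\tau,V_\tau\>]+\cN_O(w)/(2C_1)+CP(O).
\end{align*}
Therefore
\begin{equation}\label{A}
\cN_O(w)\le C\,\E[1_O(C+\<U_\tau,a\>)].
\end{equation}
Since $O$ is arbitrary, $|U_\tau|^2+|V_\tau|^q\le C(C+\<U_\tau,U_\tau+V_\tau\>)$ a.s. This has two consequences. First, $|U_\tau|+|V_\tau|\le C(1+|a|)$. Second, $\theta^\lambda$ is itself a frozen solution for $m=m^\lambda$, so $|Y^\lambda_\tau|\le C_r$ wherever $|X^\lambda_\tau|\le r+1$.

From now on, let $O=\{\tau<T\}$. It\^o's formula on $[0,\tau]$, pointwise monotonicity and Lemma \ref{energy} give $\E\<X^\lambda_\tau,Y^\lambda_\tau\>\le C$. Since $\<X^\lambda_T,Y^\lambda_T\>\ge-C|X^\lambda_T|$, we get
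\begin{equation}\label{B}
\E[1_O\<X^\lambda_\tau,Y^\lambda_\tau\>]\le C .
\end{equation}
Next, compare $\theta^\lambda$ on $[\tau,T]$ with a frozen solution $w$ that has the same $\lambda$. Only the difference of the means spoils monotonicity. It\^o's formula and H\"older's inequality give
\begin{equation}\label{C}
\E[1_O\<X^\lambda_\tau-U_\tau,Y^\lambda_\tau-V_\tau\>]\ge-C\|m^\lambda-m\|\,P(O)^{1/q'}\big(1+\cN_O(w)\big).
\end{equation}

\medskip\noindent\textbf{Step 3: selection.} Fix $r>\sup_\lambda|X_0^\lambda|$ and $\eps>0$. Choose the following finite objects.
\begin{itemize}
\item A time grid containing $0$ and $T$ such that each $X^\lambda$, with probability at least $1-\eps$, oscillates by less than $1$ on every grid interval.
\item An $\eps$-net of $\mathcal M$, and an $\eps$-net of the ball of radius $r+1+C_r$ in $\R^n$.
\item A partition, into Borel cells of diameter at most $\eps$, of a ball that contains all values of $U_\tau$ arising from these net points $a$.
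\end{itemize}
An \emph{index} $\iota$ consists of a grid time $s<T$, net points $a$ and $m$, and a cell. Let $O(\iota,\lambda)\in\F_s$ be the event that the frozen solution with data $(s,a,m,\lambda)$ has $U_s$ in that cell. Let $O_k(\iota)$ be the essential union of these events over $\lambda\in\Lambda_k$. The sets $O_k(\iota)$ decrease to a set $O_\infty(\iota)$. There are finitely many indices, so for all large $k$,
\begin{equation}\label{sel}
\sum_\iota P\big(O_k(\iota)\setminus O_\infty(\iota)\big)\le\eps .
\end{equation}

Fix such a $k$, any $\lambda\in\Lambda_k$ and any $l\ge k$. Write $\theta=\theta^\lambda$. Let $\tau$ be the earliest of $T$, the first grid time with $|X|\ge r$, and the first time with $|X|\ge r+1$. Then $|X|\le r+1$ on $[0,\tau]$ and $P(O)\le Cr^{-2}$. Also, $\tau$ is a grid time with probability at least $1-\eps$.

Choose an $\F_\tau$-measurable net point $a$ within $\eps$ of $X_\tau+Y_\tau$, and a net point $m$ within $\eps$ of $m^\lambda$. Let $w$ be the frozen solution with data $(\tau,a,m,\lambda)$. Where $\tau<T$ is a grid time, these data and the cell of $U_\tau$ determine an $\F_\tau$-measurable index $\iota$. By locality, $\omega\in O_k(\iota(\omega))$ almost surely there.

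Each $O_\infty(\iota)$ is contained in $O_l(\iota)$. It is therefore covered by finitely many events $O(\iota,\lambda^{\iota,i})$ with $\lambda^{\iota,i}\in\Lambda_l$, up to exceptional sets whose probabilities sum over $\iota$ to at most $\eps$. On $[\tau,T]$, put $\lambda'=\lambda^{\iota,i}$, where $i$ is the first label whose event contains $\omega$. Put $\lambda'=1/l$ before $\tau$, and wherever no such label is defined. The choice is $\F_\tau$-measurable, so $\lambda'\in\Lambda_l$.

Let $w'$ be the frozen solution with data $(\tau,a,m,\lambda')$. By locality and \eqref{sel},
\begin{equation}\label{D}
P\big(O\cap\{|U'_\tau-U_\tau|>\eps\}\big)\le3\eps .
\end{equation}

\medskip\noindent\textbf{Step 4: comparison.} Write $o(1)$ for quantities that tend to zero with $\eps$ for fixed $r$, uniformly in $k,l,\lambda$. The constants $C$ do not depend on $r$. The values at $\tau$ of $X,Y,U,V,U',V'$ are bounded by a constant depending only on $r$. By \eqref{A}, so is $\cN_O(w)$.

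Apply \eqref{C} to $\theta$ and $w$. Since $Y_\tau-V_\tau$ is within $\eps$ of $-(X_\tau-U_\tau)$, we get $\E[1_O|X_\tau-U_\tau|^2]=o(1)$. Together with \eqref{D} and boundedness, this gives
\begin{equation}\label{E}
\big\|1_O(|X_\tau-U'_\tau|+|Y_\tau-V'_\tau|)\big\|_{q'}=o(1).
\end{equation}
By \eqref{A}, \eqref{B} and \eqref{E},
\[
\cN_O(w')\le C\,\E[1_O(C+|X_\tau|^2+\<X_\tau,Y_\tau\>)]+o(1)\le C+o(1).
\]
Now apply \eqref{C} to $\theta'=\theta^{\lambda'}$ and $w'$, using only that $\mathcal M$ is bounded. Then replace $(U'_\tau,V'_\tau)$ by $(X_\tau,Y_\tau)$, using \eqref{E} and the $L^q$-bounds of Lemma \ref{energy}. We obtain
\[
\E[1_O\<X'_\tau-X_\tau,Y'_\tau-Y_\tau\>]\ge-Cr^{-2/q'}-o(1).
\]
Lemma \ref{local} therefore gives
\[
\E[1\wedge\sup_t|X_t-X'_t|^2]\le Cr^{-2/q'}+o(1)+C\delta_{r+1}.
\]

Choose $r$, then $\eps$, and then $k$, using \eqref{delta}. We conclude that for every $j$ there is $k_j$ with the following property. For all $\lambda\in\Lambda_{k_j}$ and $l\ge k_j$, some $\lambda'\in\Lambda_l$ makes the last expectation at most $4^{-j}$. We may take $k_j$ strictly increasing.

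Start from any $\lambda^1\in\Lambda_{k_1}$, and choose $\lambda^{j+1}\in\Lambda_{k_{j+1}}$ from $\lambda^j$ by this property. Then $X^{\lambda^j}$ is Cauchy in probability. Lemmas \ref{limit} and \ref{energy} give a $2$-solution.\qed

\begin{thebibliography}{99}
\bibitem{BHTY} A. Bensoussan, Z. Huang, S. Tang, S. C. P. Yam, On mean field monotonicity conditions from a control theoretical perspective, Rend. Lincei Mat. Appl. 36 (2025), 89--137.
\bibitem{Br} H. Brezis, Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, 1973.
\bibitem{BDHPS} Ph. Briand, B. Delyon, Y. Hu, E. Pardoux, L. Stoica, $L^p$ solutions of backward stochastic differential equations, Stochastic Process. Appl. 108 (2003), 109--129.
\bibitem{CK} A. Cadenillas, I. Karatzas, The stochastic maximum principle for linear, convex optimal control with random coefficients, SIAM J. Control Optim. 33 (1995), 590--624.
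\bibitem{CS} W. Chen, J. Shi, Well-posedness and propagation of chaos for fully coupled graphon-aggregated FBSDEs with common noise and applications, arXiv:2612.21350.
\bibitem{Fa} D. Faraco, Milton's conjecture on the regularity of solutions to isotropic equations, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 20 (2003), 889--909.
\bibitem{FG} C. Feng, C. Garry, Well-posedness of fully coupled McKean--Vlasov FBSDEs with jumps under full-tuple law dependence, arXiv:2608.23203.
\bibitem{Hu} Y. Hu, On the solution of forward-backward SDEs with monotone and continuous coefficients, Nonlinear Anal. 42 (2000), 1--12.
\bibitem{HP} Y. Hu, S. Peng, Solution of forward-backward stochastic differential equations, Probab. Theory Related Fields 103 (1995), 273--283.
\bibitem{IS} T. Iwaniec, C. Sbordone, On the integrability of the Jacobian under minimal hypotheses, Arch. Rational Mech. Anal. 119 (1992), 129--143.
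\bibitem{Ke} M. Keyworth, A class of coupled forward-backward systems under general filtrations, arXiv:2611.27662.
\bibitem{LNWY} Liu, Niu, Wang, Yu, paper on FBSDEs with nonlinear domination-monotonicity conditions (2026), as cited in \cite{Wu}.
\bibitem{Me} C. Meynard, Monotone solutions to mean field games master equation in the $L^2$-monotone setting, arXiv:2505.10045.
\bibitem{PW} S. Peng, Z. Wu, Fully coupled forward-backward stochastic differential equations and applications to optimal control, SIAM J. Control Optim. 37 (1999), 825--843.
\bibitem{RSZ} C. Reisinger, W. Stockinger, Y. Zhang, Path regularity of coupled McKean--Vlasov FBSDEs, arXiv:2011.06664.
\bibitem{TY} R. Tian, Z. Yu, Mean-field type FBSDEs under domination-monotonicity conditions and application to LQ problems, arXiv:2203.14654.
\bibitem{Wu} H. Wu, Extended MF-FBSDEs with nonlinear domination-monotonicity conditions and stochastic optimal controls of linear system with quadruple controls, arXiv:2605.09374.
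\bibitem{Yu} Z. Yu, On forward-backward stochastic differential equations in a domination-monotonicity framework, Appl. Math. Optim. 85 (2022).
\bibitem{Zh} V. V. Zhikov, On Lavrentiev's phenomenon, Russian J. Math. Phys. 3 (1995), 249--269.
\end{thebibliography}

\end{document}
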